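# Sharp Stability Limits for Linear Residual Critics

Claude

*Autonomous unpublished manuscript*

## Summary

Dual Adaptive Residual Tracking (DART) adds a slow Monte Carlo correction to a fast bootstrapped critic. Its guarantees treat the policy as fixed, or as drifting at a prescribed speed. During training, however, the drift is produced by an actor that listens to the critic. We ask how far the guarantees can be improved without making this loop unstable.

We answer this for linear time-invariant critic architectures with whitened, realizable features, using the local stability of the mean dynamics. Stability imposes a lower bound on the product of the critic's variance and its lag, and we find the exact constant. DART has zero lag, and it diverges on problems that a single critic solves.

## Contribution(s)

1. We characterize the architectures that never destabilize a policy optimum in a given class.

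   **Context:** The criterion is necessary and sufficient in the linear model of Section 2. Its proof follows the converse-passivity approach of control theory.

2. We find the exact variance–lag frontier of these architectures. We also determine, within a factor of 27/16, what they can gain from a noiseless base target whose bias has bounded sensitivity to the policy.

   **Context:** Lag is measured under constant-velocity drift. The bias is an arbitrary smooth function of the policy.

3. When the actor–critic coupling is bounded, we show that lag can be removed safely, but only over a time exponential in the ratio of coupling to variance.

   **Context:** The upper and lower bounds match up to the constant in the exponent.

4. We give two-step MDPs on which DART fails although the single-critic mean dynamics converge globally at all stepsizes.

   **Context:** The actor uses unclipped GAE with $\lambda_{\rm actor}<1$. The rewards or the actor's speed are chosen adversarially.

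## Abstract

How much can a multi-critic scheme such as DART improve on one Monte Carlo critic once the actor is in the loop? We study the mean dynamics of asymptotically unbiased, linear time-invariant critics with whitened, realizable features. Suppose such a critic must not destabilize any strict optimum at which the actor is dissipative under a frozen critic, whatever the bias of the bootstrapped target. We prove that its variance $v$ and its lag $\tau$ behind a constant-velocity drift then satisfy $v\tau\ge1/2$. Only the single Monte Carlo critic attains equality. For a one-parameter family of weaker requirements we find the sharp constant in closed form, and it never falls below $32/(9\pi^2)$. If the actor–critic coupling is at most $L$ and the variance at most $\alpha$, removing the lag takes time $e^{\Theta(L/\alpha)}/\alpha$ for large $L/\alpha$. Finally, for every choice of stepsizes and every $\lambda_{\rm actor}<1$, we construct a two-step linear-quadratic problem on which whitened, unclipped DART diverges exponentially while the single-critic mean dynamics converge.

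## 1 Introduction

A critic with stepsize $\alpha$ has noise error of order $\alpha$ and squared lag error of order $1/\alpha^2$. The DART paper proves a tracking bound of this form [DART, Theorem 3.3]. It also proposes to improve on a single Monte Carlo critic by adding a residual critic with stepsize $\alpha/K$ to a bootstrapped base, which divides the Monte Carlo noise term by $K$ [DART, Theorem 3.2].

If the drift is external, far more seems possible. The residual learns whatever the base leaves behind, including its lag. When the value function moves at constant velocity and the bias is constant, DART's steady-state lag is exactly zero. The drift term disappears, and small stepsizes make the remaining error arbitrarily small.

We show that this gain has a price. A critic that cancels its lag must overreact to some slow oscillation. When policy parameters are shared between time steps, the actor can feed that oscillation back to the critic. Our results quantify this obstruction for every linear time-invariant architecture in the model of Section 2.

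**Criterion and frontier (C1).** Two inequalities on the critic's transfer functions decide whether it can destabilize an optimum (Theorem 3.1). They yield the exact variance–lag frontier (Theorem 3.2).

**Weaker requirements (C2).** Bounding the sensitivity of the bias permits a variance reduction, which we determine up to a constant (Theorem 3.3). Bounding the actor–critic coupling permits lag removal, but only exponentially slowly (Theorem 3.4).

**Examples (C3).** The instability occurs in actual MDPs, with on-policy data and no approximation error (Theorems 4.1 and 4.2).

### 1.1 Related Work

Closed-loop actor–critic analyses generally require the actor to be slow relative to the critic. Wu et al. (2020) separate the timescales, and Olshevsky & Gharesifard (2023) use a small-gain argument. Su et al. (2026) treat PPO-Clip with a Monte Carlo critic, and note that violating their sufficient conditions does not establish divergence. Our condition is also necessary, and it concerns the architecture rather than a stepsize ratio.

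Young & Sutton (2020) exhibit pathologies caused by value approximation error, which our examples do not have. Residual critics appear earlier in Wen et al. (2021). A recent preprint (arXiv:2612.23064) uses a lag–variance criterion to shape target networks in the critic–target loop. The trade-off between noise and lag itself is classical (Widrow et al., 1976), and re-smoothing a residual is Tukey's (1977) "twicing".

Our tools come from control theory. Deducing passivity from stability against a whole class of systems goes back to Colgate & Hogan (1988); see also Khong & van der Schaft (2018). Mabrok & Shamma (2016) apply the idea to higher-order learning in games. The integral identities in Appendix A.3 are of the type found by Bode (1945) and Middleton (1991), and combining such identities into nonnegative terms is in the spirit of Killip & Simon (2003). Seiler et al. (2004) use Middleton's integral to show that double-integrator tracking amplifies disturbances along vehicle strings. The same mechanism drives our examples. To our knowledge, the actor–critic criterion, the closed-form frontier and the exponential time bound are new.

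## 2 Residual Critics in Closed Loop

**Actor.** Consider an episodic MDP with a smooth policy class $\pi_p$, return $J(p)$, and realizable values $V^{\pi_p}(s)=w^*(p)^\top x(s)$. GAE (Schulman et al., 2015) is affine in the critic weights $w$, and it gives an unbiased gradient at $w=w^*(p)$. The actor's mean dynamics therefore have the form

$$\dot p=\eta\big[\nabla J(p)+G(p)(w-w^*(p))\big].\tag{1}$$

The bracket is the PPO gradient at the behavior policy, where clipping is inactive. We fix $\eta>0$ and $\lambda=\lambda_{\rm actor}\in[0,1)$.

**Critic.** As in DART's linear abstraction, the Monte Carlo and base targets have regression coefficients

$$y_M=w^*(p),\qquad y_B=w^*(p)-b(p).$$

We allow any smooth bias $b$. Features are *whitened*: a regression step toward $y$ moves $w$ by $\alpha(y-w)$ on average. This holds for SGD when the feature covariance is the identity, and in general after preconditioning by its inverse.

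With $\beta=\alpha/K$, DART's mean dynamics are

$$\dot\theta=\alpha(y_B-\theta),\qquad\dot\phi=\beta(y_M-\theta-\phi),\qquad w=\theta+\phi.\tag{2}$$

More generally, a **linear critic** keeps finitely many weight vectors $\xi_j$ and runs

$$\dot\xi_j=\sum_kA_{jk}\xi_k+u_jy_M+u'_jy_B,\qquad w=\sum_jo_j\xi_j.$$

All coefficients are real scalars, and every eigenvalue of $A$ has negative real part. Let $T_M(z)$ and $T_B(z)$ be the transfer functions from the two targets to $w$. We require $T_M(0)=1$ and $T_B(0)=0$, so that the bias is removed at a fixed policy. Any real, stable, strictly proper rational pair with these values is possible. Write

$$T=T_M+T_B,\qquad S=1-T,\qquad\|T\|^2=\frac1{2\pi}\int_{\mathbb R}|T(i\omega)|^2d\omega .$$

**Variance and lag.** Define $v=\|T_M\|^2$ and $\tau=S'(0)$. Suppose the Monte Carlo target carries white noise of intensity $\sigma^2$, the base target is noiseless, the bias is constant, and $w^*$ moves at a constant velocity of size $\Delta$. The steady-state mean-squared error is then

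$$\sigma^2v+\Delta^2\tau^2.\tag{3}$$

| Critic | $S(z)$ | $v$ | $\tau$ |
|---|---|---|---|
| Single Monte Carlo critic | $z/(z+\alpha)$ | $\alpha/2$ | $1/\alpha$ |
| DART | $z^2/[(z+\alpha)(z+\beta)]$ | $\beta/2$ | $0$ |

## 3 Theoretical Limits in Linear Settings

At a stationary policy $p^*$, define the curvature, the coupling and the bias sensitivity by

$$H=-\nabla^2J,\qquad N=G\,\partial_pw^*,\qquad D=G\,\partial_pb .$$

For $c\in(0,1]$ and $B\in[0,\infty]$, let $\mathcal P(c,B)$ be the class of optima with

$$H\succ0,\qquad N+N^\top\succeq-2cH,\qquad\eta\|D\|\le B.$$

A linear critic is **safe** on a class if, at every member, the Jacobian of the joint actor–critic dynamics has no eigenvalue with positive real part.

Two values of $c$ have a direct meaning.

* **Frozen critic ($c=1$).** With the critic frozen at $w^*(p^*)$, the actor's Jacobian is $-\eta(H+N)$. The class asks that its symmetric part be negative semidefinite. The linearized actor is then stable with both an exact critic and a frozen one, so any instability comes from how the critic moves.
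* **Concave surrogate ($c=1/2$).** For $\lambda=0$, the matrix $-(H+N+N^\top)$ is the Hessian of the PPO surrogate, by the decomposition of Furmston et al. (2016). The class asks that this Hessian be negative semidefinite.

### 3.1 Which critics are safe

**Theorem 3.1 (Safety criterion).** *A linear critic is safe on $\mathcal P(c,B)$ if and only if, for all $\operatorname{Re}z>0$, we have $S(z)\ne0$ and*

$$\operatorname{Re}\frac1{S(z)}\ge c,\qquad\operatorname{Re}\frac z{S(z)}\ge B\left|\frac{T_B(z)}{S(z)}\right|.\tag{4}$$

*For $B=\infty$, the second condition means that $T_B\equiv0$ and $\operatorname{Re}(z/S)\ge0$.*

*Proof.* See Appendix A.2. □

The single Monte Carlo critic has $1/S=1+\alpha/z$. It is therefore safe on the largest class, $\mathcal P(1,\infty)$, with no separation of timescales.

For DART, $\operatorname{Re}(1/S(i\omega))=1-\alpha\beta/\omega^2$ is unbounded below. DART is therefore unsafe on every one of these classes, for all $\alpha$ and $K$.

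### 3.2 The exact variance–lag frontier

Define $\vartheta\in(0,\pi]$ by $\cos\vartheta=1-2c$, and put

$$\kappa(c)=\frac4{\pi^2}\,\frac{(\sin\vartheta-\vartheta\cos\vartheta)^2}{(1-\cos\vartheta)^3}.$$

In particular,

$$\kappa(1)=\frac12,\qquad\kappa(1/2)=\frac4{\pi^2},\qquad\kappa(0^+)=\frac{32}{9\pi^2}.$$

**Theorem 3.2 (Sharp frontier).** *Let $c\in(0,1]$.*

1. *Every linear critic that is safe on $\mathcal P(c,0)$ satisfies $\|T\|^2\tau\ge\kappa(c)$. For $c=1$, equality holds exactly when $T(z)=\alpha/(z+\alpha)$ for some $\alpha>0$.*
2. *Among linear critics that are safe on $\mathcal P(c,\infty)$, the infimum of $v\tau$ is exactly $\kappa(c)$.*

*Proof.* See Appendices A.3 and A.4. □

Part 1 uses only two-step MDPs in which the two targets coincide. It does not depend on how the bias is modeled.

By part 2 and a rescaling of time, the infimum of the error (3) over critics safe on $\mathcal P(c,\infty)$ is

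$$3\big(\kappa(c)\,\sigma^2\Delta/2\big)^{2/3}.$$

For $c=1$, a tuned single Monte Carlo critic attains this value, so no linear critic improves even the constant. The classes are nested, so $\kappa$ is nondecreasing. Since $(2\kappa(0^+))^{2/3}>0.8$, weakening the requirement to any $c>0$ saves less than 20%. Without the requirement, DART drives (3) to zero.

### 3.3 What a biased base target can buy

For $B=\infty$, a safe critic must ignore the base target. If the bias responds only weakly to the policy, the base target becomes useful.

**Theorem 3.3 (Limit on variance reduction).** *Let $c\in(0,1]$ and $0<B<\infty$. Every linear critic that is safe on $\mathcal P(c,B)$ has $\tau>0$ and*

$$v\ge\frac8{27\,(\tau+1/B)}.$$

*For each $\tau>0$, take $\alpha=1/\tau$ and $1/\beta=\tau+1/B$. The critic*

$$\dot\theta=\alpha(y_B-\theta),\qquad\dot\phi=\beta(y_M-y_B-\phi),\qquad w=\theta+\phi\tag{5}$$

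*is safe on $\mathcal P(1,B)$, has lag $\tau$, and has $v=1/[2(\tau+1/B)]$.*

*Proof.* See Appendix A.5. □

Scheme (5) is a form of complementary filter (Higgins, 1975). Its residual fits the difference between the two *targets*, so it learns the bias and leaves the lag alone. It safely divides the Monte Carlo variance by $K=1+\alpha/B$. At the same lag, no safe linear critic divides it by more than $27K/16$.

### 3.4 Tracking under bounded coupling

The classes above allow arbitrarily strong coupling. Let $\mathcal P_L$ consist of the members of $\mathcal P(1,0)$ with $\eta\|N\|\le L$.

To measure how quickly lag disappears, put $\tau(t)=tS(1/t)$. If a unit-speed drift starts at time zero, $\tau(t)$ is the mean lag at an exponentially distributed time with mean $t$. It tends to $\tau$ as $t\to\infty$.

**Theorem 3.4 (Safe lag removal is exponentially slow).** *Let $L,\alpha>0$.*

1. *If a linear critic is safe on $\mathcal P_L$ and $\|T\|^2\le\alpha$, then for all $t\ge8/(9\alpha)$,*
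$$\tau(t)\ge\frac8{27\alpha}-\frac4{\pi L}\log\frac{9\alpha t}8 .$$
2. *Let $M=\lceil4L/\alpha\rceil$. Average the outputs of $M$ DART critics with base stepsize $\alpha$ and $K=2,4,\dots,2^M$. The resulting critic is safe on $\mathcal P_L$, has $\|T\|^2\le\alpha$, and satisfies $\tau(t)\le2^M/(\alpha^2t)$.*

*Proof.* See Appendix A.6. □

Thus, beyond the initial period $t<8/(9\alpha)$, reaching $\tau(t)\le4/(27\alpha)$ requires $\alpha t\ge\frac89e^{\pi L/(27\alpha)}$. The averaged critic reaches it by $\alpha t=7\cdot2^{\lceil4L/\alpha\rceil}$.

## 4 Examples

We now examine DART away from the optimum. Both examples have two steps. Every $\lambda$-return at the second state equals the final reward, so the results hold for all $\lambda_{\rm base}$, and "single critic" covers both PPO's critic and the Monte Carlo critic. The start-state value serves only as a baseline and affects no other mean update, so we omit it. Let $\Omega$ denote rotation of $\mathbb R^2$ by $90^\circ$.

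### 4.1 Continuous control

The policy draws $a_0,a_1\sim\mathcal N(p,I_2)$. The second state is $s_1=a_0$, with features $x(s_1)=s_1$. The undiscounted rewards are

$$r_0=-\tfrac h2|a_0|^2,\qquad r_1=\frac g{1-\lambda}\,s_1^\top\Omega a_1 .$$

The return is $J(p)=J(0)-h|p|^2/2$, which is strongly concave.

**Theorem 4.1 (Divergence).** *Fix $\alpha,K,\eta,h>0$ and $\lambda\in[0,1)$, and let $g>g_c$, where $g_c$ is given by (12) with $f=h$.*

1. *The whitened single-critic mean dynamics converge globally to the optimum, for all positive actor and critic stepsizes.*
2. *Run DART in discrete time with whitened steps, frozen residual targets, a fresh episode per iteration, and unclipped GAE actor steps. From every deterministic initialization outside a proper linear subspace,*
$$\limsup_{k\to\infty}\big(J(0)-\mathbb EJ(p_k)\big)^{1/k}>1.$$

*Proof.* See Appendix A.7. □

For $K=10$ and $\eta h=\alpha$, the threshold is $g_c\approx5.3h$. It is unchanged when all three stepsizes are reduced by a common factor.

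One can also append a third step with zero features and an independent zero-mean reward. This changes no mean update. With $\lambda_{\rm base}=0$, it makes the Monte Carlo target arbitrarily noisier than the base target, which is the regime DART is designed for.

### 4.2 A softmax policy with bounded rewards

At both steps the policy draws $a\in\{\pm1\}^2$ with probability proportional to $e^{p\cdot a}$. Its mean is $m=\tanh p$, taken coordinatewise. The environment picks $i\in\{1,2\}$ uniformly and moves to $s_1=a_{0,i}e_i$. The only reward is

$$r_1=2s_1^\top Ca_1,\qquad C=-\tfrac12I+\frac g{1-\lambda}\Omega,\qquad g=\frac{2(K+1)}{\sqrt K}.$$

Then $J=-|m|^2/2\in(-1,0]$. The features $x(s_1)=\sqrt2s_1$ satisfy $\mathbb E[xx^\top]=I$ under every policy, so plain SGD is already whitened. The actor follows the natural gradient: coordinate $i$ of (1) is divided by $1-m_i^2$.

**Theorem 4.2 (Recurrent collapse).** *Fix $\alpha,K>0$, $\lambda\in[0,1)$ and $\varepsilon\in(0,1)$. The single-critic mean dynamics converge globally to the optimum at all positive stepsizes. For all sufficiently large $\eta$, DART's mean dynamics satisfy*

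$$\liminf_{t\to\infty}J(p(t))\le-(1-\varepsilon)^2/2$$

*from almost every initial condition.*

*Proof.* See Appendix A.8. □

DART thus loses nearly half of the range of returns at arbitrarily late times. Increasing $\eta$ is equivalent to scaling up the rewards.

## 5 Limitations

Safety is a worst-case property of the linearized mean dynamics. Our results do not contradict DART's fixed-policy bound or its experiments, and they do not show that the instability occurs on standard benchmarks. The rewards in our examples grow like $1/(1-\lambda)$.

We do not cover neural critics, time-varying stepsizes, clipping, or repeated epochs. Our safety guarantees need whitened features. The frontier concerns constant-velocity drift.

The bias $b(p)$ does not depend on the critic's own weights. The lower bounds that use $B>0$ are statements about this abstraction, although Appendix A.1 realizes their instances with actual $\lambda$-returns when $\lambda_{\rm actor}=0$. The exact constants in Theorems 3.3 and 3.4 remain open.

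## Appendix A: Proofs

Write $\mathbb C_+=\{z:\operatorname{Re}z>0\}$.

### A.1 Realizing the local data

**Lemma A.1.** *Any real $2\times2$ matrices $H\succ0$ and $N$ arise from a two-step MDP with $b=0$ and globally linear mean dynamics.*

*Proof.* Put $C=N/(1-\lambda)$. Take $a_0,a_1\sim\mathcal N(p,I)$, $s_1=a_0$, $x(s_1)=s_1$, and

$$r_0=-\tfrac12a_0^\top(H+C+C^\top)a_0,\qquad r_1=s_1^\top Ca_1.$$

Then $J(p)=J(0)-\frac12p^\top Hp$ and $w^*(p)=Cp$. Both targets at $s_1$ equal $r_1$. Up to the start-state baseline,

$$\hat A_0=r_0+(1-\lambda)w^\top s_1+\lambda r_1,\qquad\hat A_1=r_1-w^\top s_1.$$

The scores are $a_t-p$, so the mean actor direction is

$$-(H+C+C^\top)p+(1-\lambda)w+\lambda Cp+C^\top p=-Hp+(1-\lambda)(w-Cp).$$

Hence $G=(1-\lambda)I$ and $G\,\partial_pw^*=N$. □

Any $D$ is obtained by setting $b(p)=Dp/(1-\lambda)$.

For $\lambda=0$ and $\lambda_{\rm base}<1$, an actual bootstrapped return produces this bias. Put $C'=D/(1-\lambda_{\rm base})$ and replace $r_1$ by $s_1^\top(C-C')a_1$. Add a third state that remembers $s_1$ but has zero features, so that its value is not represented. There, draw $a_2\sim\mathcal N(p,I)$ and pay $r_2=s_1^\top C'a_2$. The actor's mean direction and $y_M$ are unchanged. The base target $r_1+\lambda_{\rm base}r_2$ has coefficient $Cp-Dp$.

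### A.2 Proof of Theorem 3.1

Linearize at the equilibrium. No $z\in\mathbb C_+$ is an eigenvalue of $A$, so we can eliminate the critic variables. A mode $\delta p\,e^{zt}$ produces the critic error

$$\delta w-\partial_pw^*\delta p=-\big(S(z)\,\partial_pw^*+T_B(z)\,\partial_pb\big)\delta p.$$

Thus $z\in\mathbb C_+$ is a closed-loop eigenvalue exactly when

$$zI+\eta\big(H+S(z)N+T_B(z)D\big)$$

is singular.

Apply the Hermitian form of this matrix to a unit null vector. This gives

$$z+h+S(z)n+T_B(z)\delta=0,\qquad h>0,\quad\operatorname{Re}n\ge-ch,\quad|\delta|\le B,\tag{6}$$

and also $|n|\le\eta\|N\|$.

Conversely, suppose (6) has a solution. Let $\eta H,\eta N,\eta D$ be the real $2\times2$ matrices of multiplication by $h,n,\delta$. They have the common eigenvector $(1,-i)^\top$ with these eigenvalues. By Appendix A.1 they define a member of $\mathcal P(c,B)$, with $\eta\|N\|=|n|$. So safety is equivalent to (6) having no solution with $z\in\mathbb C_+$.

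*Necessity.* Wherever $S(z)\ne0$, solve the equation in (6) for $n$. Safety forces

$$\operatorname{Re}\frac{z+h+T_B\delta}S>ch\qquad\text{for all }h>0,\ |\delta|\le B.$$

Letting $h\to\infty$ gives the first inequality in (4). Letting $h\to0$ and minimizing over $\delta$ gives the second. Since $S(\infty)=1$, the zeros of $S$ are isolated. Near a zero in $\mathbb C_+$, the function $\operatorname{Re}(1/S)$ would be unbounded below, so there is no such zero.

*Sufficiency.* The function $1/S$ is nonconstant, so the open mapping theorem gives $\operatorname{Re}(1/S)>c$ on $\mathbb C_+$. Divide the left side of the equation in (6) by $S$. By (4), its real part is at least $h(\operatorname{Re}(1/S)-c)>0$. □

### A.3 Proof of Theorem 3.2: lower bound

**Lemma A.2 (Bode's integral).** *Let $Q$ be real rational with no poles in $\mathbb C_+$, and let $Q(z)=1+q/z+O(z^{-2})$ at infinity. Let $\zeta_j$ be its zeros in $\mathbb C_+$, with multiplicity. Then*

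$$\frac1{2\pi}\int_{\mathbb R}\log|Q(i\omega)|^2d\omega=q+2\sum_j\operatorname{Re}\zeta_j.$$

*Proof.* Write $Q=\prod_k(z-a_k)/(z-b_k)$, so that $q=\sum_k\operatorname{Re}(b_k-a_k)$. As a symmetric principal value, factor $k$ contributes $|\operatorname{Re}a_k|-|\operatorname{Re}b_k|$ to the left side. Now sum, using $\operatorname{Re}b_k\le0$. □

**Step 1: a bounded function.** Put $\rho=1-2c=\cos\vartheta$ and

$$R=1-2cS=\rho+2cT.$$

The inequality $\operatorname{Re}(1/S)\ge c$ is equivalent to $|R|\le1$. Also $R(0)=1$ and $R(\infty)=\rho$. Define

$$X=\|R-\rho\|^2=4c^2\|T\|^2,\qquad Y=-R'(0)=2c\tau.$$

Let $y(\omega)=|R(i\omega)|^2\le1$, and let $\zeta_j$ be the zeros of $R$ in $\mathbb C_+$.

**Step 2: two identities.** Lemma A.2 applied to $R(1/z)$ gives

$$Y=\frac1{2\pi}\int\frac{-\log y}{\omega^2}\,d\omega+2\sum_j\operatorname{Re}\frac1{\zeta_j}.\tag{7}$$

Let $r=\lim_{z\to\infty}z(R-\rho)$. Closing the contour in $\mathbb C_+$ gives $\frac1{2\pi}\int\operatorname{Re}(R-\rho)\,d\omega=r/2$. Therefore

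$$\frac1{2\pi}\int(y-\rho^2)\,d\omega=X+\rho r.$$

For $\rho\neq0$, eliminate $r$ by applying Lemma A.2 to $R/\rho$:

$$X=\frac1{2\pi}\int\Big[y-\rho^2-\rho^2\log\frac y{\rho^2}\Big]d\omega+2\rho^2\sum_j\operatorname{Re}\zeta_j.\tag{8}$$

For $\rho=0$, (8) holds with the terms containing $\rho^2$ omitted. Adding (7) and (8) gives

$$X+Y=\frac1{2\pi}\int\ell_\omega(y(\omega))\,d\omega+2\sum_j\operatorname{Re}\Big(\rho^2\zeta_j+\frac1{\zeta_j}\Big),\tag{9}$$

where

$$\ell_\omega(y)=y-\rho^2-\rho^2\log(y/\rho^2)-\omega^{-2}\log y .$$

**Step 3: pointwise minimization.** On $(0,1]$, the function $\ell_\omega$ is nonnegative and convex, with minimizer

$$y_*(\omega)=\min\{1,\rho^2+\omega^{-2}\}.$$

The minimum value is constant near $\omega=0$ and is $O(\omega^{-2}\log\omega)$ at infinity. Its derivative in $\omega$ is $2\omega^{-3}\log y_*$. Integrate by parts and substitute $u=1/\omega$:

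$$\begin{aligned}\frac1{2\pi}\int\ell_\omega(y_*)\,d\omega&=\frac2\pi\int_0^{\sin\vartheta}-\log(\rho^2+u^2)\,du\\&=\frac4\pi\big(\sin\vartheta-|\rho|\min\{\vartheta,\pi-\vartheta\}\big).\end{aligned}$$

Every zero contributes a positive amount to (9). If $\rho<0$, then $R$ changes sign on $(0,\infty)$, and the resulting real zero contributes at least $4|\rho|$. For either sign of $\rho$, we obtain

$$X+Y\ge2\Lambda,\qquad\Lambda=\frac2\pi(\sin\vartheta-\vartheta\cos\vartheta)>0.\tag{10}$$

**Step 4: scaling.** Apply (10) to $R(kz)$ to get $X/k+kY\ge2\Lambda$ for all $k>0$. Hence $Y>0$ and $XY\ge\Lambda^2$. It follows that

$$\|T\|^2\tau=\frac{XY}{(2c)^3}\ge\kappa(c).$$

Suppose $c=1$ and equality holds. Rescale so that $X=Y=2$. Then (9) forces $y\equiv1$ and a single zero in $\mathbb C_+$, located at $1$. So $R$ is the Blaschke factor $(1-z)/(1+z)$, and $T=1/(1+z)$. Conversely, every $T=\alpha/(z+\alpha)$ attains equality.

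For $B=\infty$, Theorem 3.1 gives $T_B=0$, so $v=\|T\|^2$. □

### A.4 Proof of Theorem 3.2: sharpness

The single critic settles $c=1$, so let $|\rho|<1$. Put $x=(1-\rho^2)\omega^2$, and for $j\ge1$ define

$$q_j(x)=\frac{1+x+\dots+x^{j-1}}{1+x+\dots+x^j},\qquad y_j(\omega)=\rho^2+(1-\rho^2)q_j(x).$$

Each $y_j$ is positive, even and rational, with $y_j(0)=1$. Moreover $y_j\uparrow y_*$ as $j\to\infty$.

Spectral factorization gives a real rational $O_j$, with all finite zeros and poles in the open left half-plane, such that $|O_j(i\omega)|^2=y_j(\omega)$ and $O_j(0)=1$. It is positive on $(0,\infty)$, so $O_j(\infty)=|\rho|$. Set

$$R_j=\begin{cases}O_j,&\rho\ge0,\\[1mm]O_j\cdot\dfrac{1-|\rho|z}{1+|\rho|z},&\rho<0,\end{cases}\qquad T_M=\frac{R_j-\rho}{2c},\qquad T_B=0.$$

This is a linear critic, with $S_j=(1-R_j)/(2c)$.

**The product converges.** We have $0\le\ell_\omega(y_j)\le\ell_\omega(y_1)$, and the last function is integrable by (9). Dominated convergence in (9) gives $X_j+Y_j\to2\Lambda$. Hence $\limsup_jX_jY_j\le\Lambda^2$.

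**The critics are safe.** The maximum principle gives $|R_j|<1$ on $\mathbb C_+$. So $S_j\ne0$ and $\operatorname{Re}(1/S_j)\ge c$ there.

For the second condition in (4) we use Bode's (1945) gain–phase relation. Let $Q$ be real rational and positive on $(0,\infty)$, with no zeros or poles in the closed right half-plane except possibly at $0$. Then for $\omega>0$,

$$\arg Q(i\omega)=\frac1\pi\int_0^\infty\frac{d\log|Q(i\nu)|}{d\nu}\log\left|\frac{\nu+\omega}{\nu-\omega}\right|d\nu .$$

The logarithmic kernel is positive. Since $y_j$ decreases on $(0,\infty)$, we get $\arg O_j\le0$. On the other hand,

$$\frac{y_j}{\rho^2+\omega^{-2}}=1-\frac{1-\rho^2}{(1+x+\dots+x^j)(\rho^2x+1-\rho^2)}$$

is increasing. Applying the relation to $O_j/(|\rho|+1/z)$ gives

$$\arg O_j(i\omega)\ge-\pi/2+\arctan(|\rho|\omega).$$

The extra factor for $\rho<0$ has argument $-2\arctan(|\rho|\omega)$. In both cases, therefore, $\arg R_j(i\omega)\in[-\pi,0]$, and

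$$\operatorname{Re}\frac{S_j(i\omega)}{i\omega}=-\frac{\operatorname{Im}R_j(i\omega)}{2c\omega}\ge0.$$

The same holds for $\omega<0$ by symmetry. The function $S_j/z$ is bounded and analytic on the closed right half-plane, so its real part is nonnegative there. Hence $\operatorname{Re}(z/S_j)\ge0$ on $\mathbb C_+$, and Theorem 3.1 gives safety on $\mathcal P(c,\infty)$. □

### A.5 Proof of Theorem 3.3

For a stable, strictly proper transfer function $U$, Cauchy–Schwarz on its impulse response gives

$$|U(x)|^2\le\frac{\|U\|^2}{2x},\qquad x>0.\tag{11}$$

*Lower bound.* The function $\operatorname{Re}(1/S)$ is positive and harmonic on $\mathbb C_+$. By Harnack's inequality, $x/S(x)$ is nondecreasing for real $x>0$. Hence $0<S(x)\le\tau x$.

At real $x$, the second condition in (4) gives $|T_B(x)|\le x/B$. With $\ell=\tau+1/B$, it follows that

$$T_M(x)=1-S(x)-T_B(x)\ge1-\ell x.$$

Using (11) at $x=1/(3\ell)$ gives $v\ge8/(27\ell)$.

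*Upper bound.* Scheme (5) has

$$S=\frac z{z+\alpha},\qquad T_M=\frac\beta{z+\beta},\qquad\frac{T_B}S=\frac{\alpha-\beta}{z+\beta}.$$

On $\mathbb C_+$ we have $\operatorname{Re}(1/S)\ge1$ and

$$\operatorname{Re}(z/S)\ge\alpha=B(\alpha-\beta)/\beta\ge B|T_B/S|.$$

So the scheme is safe. Its lag is $1/\alpha$, and $v=\beta/2$. □

### A.6 Proof of Theorem 3.4

By Appendix A.2, safety on $\mathcal P_L$ means that (6) has no solution with $c=1$, $\delta=0$ and $|n|\le L$.

*Part 1.* Suppose $\operatorname{Re}S(z)<-2|z|/L$ at some $z\in\mathbb C_+$. Take

$$h=\frac{|z||S|}{|\operatorname{Re}S|},\qquad n=-\frac{z+h}S.$$

Then

$$\operatorname{Re}n=\frac{|z||S|-\operatorname{Re}(z\bar S)}{|S|^2}\ge0,\qquad|n|\le\frac{2|z|}{|\operatorname{Re}S|}<L.$$

This contradicts safety. By continuity, $\operatorname{Re}S(i\omega)\ge-2|\omega|/L$ for all real $\omega$.

For $x>0$, the Poisson formula reads

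$$\frac{S(x)}x=\frac1\pi\int_{\mathbb R}\frac{\operatorname{Re}S(i\omega)}{x^2+\omega^2}\,d\omega.$$

So for $0<x_1\le x_2$,

$$\begin{aligned}\frac{S(x_1)}{x_1}-\frac{S(x_2)}{x_2}&\ge-\frac2{\pi L}\int_{\mathbb R}|\omega|\Big(\frac1{x_1^2+\omega^2}-\frac1{x_2^2+\omega^2}\Big)d\omega\\&=-\frac4{\pi L}\log\frac{x_2}{x_1}.\end{aligned}$$

Take $x_1=1/t$ and $x_2=9\alpha/8$. By (11), $T(x_2)\le2/3$. Hence $S(x_2)/x_2\ge8/(27\alpha)$, which proves the bound.

*Part 2.* Put $\beta_j=2^{-j}\alpha$. The averaged critic has

$$S=\frac{zQ}{z+\alpha},\qquad Q=\frac1M\sum_{j=1}^M\frac z{z+\beta_j}.$$

On $\mathbb C_+$ we have $0\le\operatorname{Re}Q\le1$. If $\omega=\operatorname{Im}z\ne0$, then

$$|\operatorname{Im}Q|\le\frac1M\sum_j\min\Big\{\frac{\beta_j}{|\omega|},\frac{|\omega|}{\beta_j}\Big\}\le\frac4M,$$

and $\operatorname{Im}Q=0$ otherwise.

A solution of (6) would satisfy

$$-nQ=z+h+\alpha+h\alpha/z.$$

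The right side has real part greater than $h+\alpha$. The left side has real part at most $h+4L/M\le h+\alpha$. So there is no solution, and the critic is safe.

The $j$th DART critic has

$$\|T\|^2=\frac{\alpha+\beta_j}2+\frac{\alpha\beta_j}{2(\alpha+\beta_j)}\le\alpha.$$

By convexity, the average obeys the same bound. Finally,

$$\tau(t)=\frac{Q(1/t)}{\alpha+1/t}\le\frac1{\alpha\beta_Mt}=\frac{2^M}{\alpha^2t}.\qquad\square$$

### A.7 Proof of Theorem 4.1

Identify $\mathbb R^2$ with $\mathbb C$, so that $\Omega=i$.

**Lemma A.3.** *Let $H=h>0$, $H+N=f+ig$ with $f>0$, and $D=0$. Put*

$$\omega_0^2=\frac{\eta h\alpha\beta}{\alpha+\beta+\eta f},\qquad g_c=\frac{\alpha\beta+\eta h(\alpha+\beta)-\omega_0^2}{\eta\omega_0}.\tag{12}$$

*For $g>g_c$, DART's Jacobian has an eigenvalue in $\mathbb C_+$ and none on the imaginary axis.*

*Proof.* We have $g_c>0$, because $\omega_0^2<\eta h(\alpha+\beta)$. The complex characteristic polynomial is

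$$\chi(z)=z^3+(\alpha+\beta+\eta f+i\eta g)z^2+\big(\alpha\beta+\eta h(\alpha+\beta)\big)z+\eta h\alpha\beta.$$

If $\chi(i\omega)=0$, the real part forces $\omega=\pm\omega_0$. The imaginary part then forces $g=\pm g_c$. So there are no imaginary roots for $g>g_c$, and the number of roots in $\mathbb C_+$ is constant on this range.

As $g\to\infty$, we have $\chi(u/\sqrt g)\to\eta(iu^2+h\alpha\beta)$ locally uniformly in $u$. The limit has the root $e^{i\pi/4}\sqrt{h\alpha\beta}\in\mathbb C_+$. By Hurwitz's theorem, the constant number of roots is positive. □

The example is that of Lemma A.1 with $H=h$ and $N=ig$. Its mean dynamics are linear, and $f=h$.

*Single critic.* The characteristic equation is $(z+\eta h)(z+\alpha)+i\eta gz=0$. Zero is not a root. For nonzero $z$ with $\operatorname{Re}z\ge0$, the left side divided by $z$ has real part at least $\alpha+\eta h$. All roots therefore have negative real part.

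*DART.* Let $Z_k=(p_k,\theta_k,\phi_k)$, and let $\mathcal A$ be the matrix of the mean dynamics. The sampled updates are polynomially bounded in $Z_k$ and fresh Gaussian variables, so all moments are finite. Lemma A.1 and the frozen target give

$$\mathbb E[Z_{k+1}\mid Z_k]=(I+\mathcal A)Z_k.$$

The eigenvalue $z\in\mathbb C_+$ from Lemma A.3 satisfies $|1+z|>1$. Its eigenvector has a nonzero $p$-component, because the critic block has only the eigenvalues $-\alpha$ and $-\beta$.

The initializations with $\limsup_k|\mathbb Ep_k|^{1/k}\le1$ form a linear subspace, and this subspace omits that eigenvector. The claim follows from Jensen's inequality:

$$J(0)-\mathbb EJ(p_k)\ge h|\mathbb Ep_k|^2/2.\qquad\square$$

### A.8 Proof of Theorem 4.2

Here $w^*=\sqrt2Cm$ and $\mathbb Ex(s_1)=m/\sqrt2$. Multiply all critic weights by $(1-\lambda)/\sqrt2$, and call the rescaled output $u$. Both targets become $Nm$, where $N=(1-\lambda)C$. Expanding GAE as in Lemma A.1 gives

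$$\dot p=\eta(u-Fm),\qquad F=I+N=fI+g\Omega,\qquad f=\tfrac{1+\lambda}2 .$$

**Single critic.** We have $\dot u=\alpha(Nm-u)$. Put $y=u+\alpha p/\eta$. Then

$$\dot y=-\alpha m,\qquad\dot p=\eta y-\alpha p-\eta Fm.$$

The function $\Phi=\sum_i\log\cosh p_i+\eta|y|^2/(2\alpha)$ is radially unbounded, and

$$\dot\Phi=-\alpha\,m\cdot p-\eta f|m|^2.$$

This is negative unless $p=0$. A trajectory with $p\equiv0$ has $y\equiv0$. LaSalle's principle gives global convergence.

**DART.** Let $\xi=(\theta,\phi)$, $\bar m=F^{-1}u$ and $d=m-\bar m$. Below, $C_1$ and $C_2$ are positive constants independent of $\eta$.

*Step 1: the critic.* Substituting $m=\bar m+d$ gives $\dot\xi=A_\infty\xi+Ed$, where the matrices $A_\infty$ and $E$ do not depend on $\eta$. In complex notation, the eigenvalues of $A_\infty$ solve

$$(f+ig)z^2+(\alpha+\beta)z+\alpha\beta=0.$$

An imaginary root requires $|g|=g_\infty:=(K+1)\sqrt{f/K}$, and our $g$ is larger.

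Solving Lyapunov equations on the stable and unstable subspaces gives a symmetric $P$ with $A_\infty^\top P+PA_\infty\succeq2I$. Hence

$$\frac d{dt}\,\xi^\top P\xi\ge|\xi|^2-C_1|d|^2.$$

*Step 2: the actor.* Let $\Psi=\sum_i\log\cosh p_i-p\cdot\bar m$. Since $\dot p=-\eta Fd$,

$$\dot\Psi=-\eta f|d|^2-p\cdot\dot{\bar m}.$$

On the region $\mathcal R=\{\|m\|_\infty\le1-\varepsilon\}$, the norm $|p|$ is at most a constant times $|m|$. Both $|m|$ and $|\dot{\bar m}|$ are at most a constant times $|\xi|+|d|$. So on $\mathcal R$,

$$\dot\Psi\le-\eta f|d|^2+C_2(|\xi|^2+|d|^2).$$

If $\eta f\ge2C_2(C_1+1)$, then on $\mathcal R$,

$$\frac d{dt}\Big(\xi^\top P\xi-\frac\Psi{2C_2}\Big)\ge\tfrac12(|\xi|^2+|d|^2).\tag{13}$$

*Step 3: conclusion.* Suppose a trajectory eventually stays in $\mathcal R$. Then $p$ is bounded. So is $\xi$, because it is the state of a stable linear system driven by the bounded input $Nm$.

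By (13), the function $|\xi|^2+|d|^2$ is integrable. Its derivative is bounded, so it tends to zero. The trajectory therefore converges to the origin.

With $h=1$ in (12), we have $g_c\to g_\infty<g$ as $\eta\to\infty$. For large $\eta$, Lemma A.3 shows that the origin is hyperbolic and unstable. By the stable manifold theorem, the initial conditions that converge to it form a null set.

Every other trajectory lies outside $\mathcal R$ at arbitrarily late times. At those times, $J=-|m|^2/2<-(1-\varepsilon)^2/2$. □
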